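# The Price of Markov Parameters in Partially Observable Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a partially observable linear quadratic system can be controlled by an agent that knows its Markov parameters exactly and must commit to one linear controller. The Markov parameters fix the system up to similarity, but similarity does not preserve isotropic process noise, so different realizations have different optimal controllers. For stable single-output systems of order $n$, we prove that one controller is within a factor $O(n^6\,12.84^n)$ of optimal on all realizations at once. This factor depends on nothing but $n$. Exponential growth is necessary: when the realizations differ only by a scalar, the worst-case factor is $e^{8\,\mathrm{Cat}\,n/\pi}\approx 10.30^n$ up to polynomial terms, where $\mathrm{Cat}$ is Catalan's constant. With two states and two outputs, no uniform factor exists. We also show that committing on the basis of estimated Markov parameters alone incurs linear regret.

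## 1 Introduction

A common way to control an unknown linear system is to estimate its impulse response, realize it in state space, and deploy the optimal controller of that realization. The algorithm ExpCommit of Lale, Azizzadenesheli, Hassibi and Anandkumar [1] follows this plan for linear quadratic Gaussian (LQG) control. It estimates the Markov parameters, applies the Ho-Kalman algorithm, and commits to the controller of an optimistic model.

The impulse response determines the system only up to a change of state coordinates. The regulator gain transforms consistently under such a change, but the Kalman gain does not. The model declares the process noise isotropic, and noise that is isotropic in one basis can have any positive definite covariance in another. So an agent that knows every Markov parameter still does not know the optimal controller.

We measure this loss by the best ratio to the optimal cost that one linear controller can guarantee on all realizations, and call it the *price of the Markov parameters*. The realizations form an unbounded set, and LQG designs are sensitive to slow poles and poor conditioning. One might therefore expect the price to depend on these features. With one output, it is bounded independently of all of them.

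**Contributions:** Let $\mathrm{Cat}=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ and
$$\kappa=e^{4\,\mathrm{Cat}/\pi}\approx3.21,\qquad \kappa^2\approx10.30,\qquad 4\kappa\approx12.84 .$$
We obtain the following worst-case prices over stable systems with $n$ states and $m$ outputs.

| Dimensions | Unknown transformation | Worst-case price |
|---|---|---|
| $n=1$ | arbitrary | exactly $4/3$ |
| $m=1$ | scalar | $\kappa^{2n}$, up to polynomial factors |
| $m=1$ | arbitrary | between $\kappa^{2n}$ and $(4\kappa)^n$, up to polynomial factors |
| $n,m\ge2$ | scalar or arbitrary | infinite |

The single-output upper bounds are achieved by the ordinary LQG controller of a suitably chosen realization. They hold for any stability margin, number of inputs, cost matrices and noise levels. The main step glues controllers designed for different noise models into one, by a $\bar\partial$ argument of the kind used for the corona theorem. The lower bound comes from a damped chain of integrators.

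Finally, the price exceeds one whenever the optimal regulator gain is nonzero. We deduce a linear regret lower bound for explore-then-commit algorithms that retain only the estimated Markov parameters.

## 2 Preliminaries

Write $\mathbb D$ for the open unit disk, $\mathbb T$ for its boundary, and $\mu$ for normalized arc length on $\mathbb T$. The Euclidean norm is $|\cdot|$, the $L^2(\mu)$ norm is $\|\cdot\|$, and $H^2$ is the scalar or vector Hardy space. Transfer functions are written in the delay variable $\lambda$. A real rational function is *stable* if it has no pole in $\overline{\mathbb D}$. The symbols $M_0,M_1,\dots$ denote absolute constants.

As in [1], the system $\Theta=(A,B,C)$ evolves by
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+z_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $y_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $z_t\sim\mathcal N(0,\sigma_z^2I)$ are all independent, and $\sigma_w,\sigma_z>0$. The input $u_t$ may depend on $y_0,\dots,y_t$. The cost is $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, where $0\ne Q\succeq0$ and $R\succ0$.

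**Assumption 2.1.** The system is controllable and observable, and $\rho(A)<1$.

The Markov parameters are the coefficients of $G(\lambda)=\sum_{j\ge1}CA^{j-1}B\lambda^j$. The order-$n$ systems sharing them are $(S^{-1}AS,S^{-1}B,CS)$ with $S$ invertible. With isotropic noise, such a system behaves exactly like $(A,B,C)$ with process noise covariance
$$W=\sigma_w^2SS^\top .$$
We therefore fix $(A,B,C)$ and index the realizations by $W\succ0$. Multiplying $S$ by a scalar moves $W$ along the *ray* $\{tW:t>0\}$. A ray also describes a known realization with unknown $\sigma_w$.

A *linear controller* $\pi$ plays $u_t=\sum_{s\le t}K_{t,s}y_s$ with deterministic coefficients. Its expected $T$-step cost $V_T(\pi,W)$ is affine in $W$. Put $J(\pi,W)=\limsup_T V_T(\pi,W)/T$, and let $J_*(W)$ be the optimal average cost over all causal policies.

**Definition 2.1.** The price of a set $\mathcal W$ of realizations is
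$$\Pi(G;\mathcal W)=\inf_{\pi\text{ linear}}\ \sup_{W\in\mathcal W}\frac{J(\pi,W)}{J_*(W)} .$$
We write $\Pi(G)$ when $\mathcal W$ contains every $W\succ0$. Let $\Pi_{n,m}$ be the supremum of $\Pi(G)$ over systems satisfying Assumption 2.1 and over $p,Q,R,\sigma_z$. Let $\Pi^{\rm ray}_{n,m}\le\Pi_{n,m}$ be the corresponding supremum with $\mathcal W$ ranging over rays.

**Remark:** Linearity expresses the commitment. A nonlinear policy could keep learning the noise model while it controls.

We use the following standard facts [2], which hold for every stable $A$ and every $W\succeq0$. The optimum is attained by the stabilizing controller $\pi_W$ given by $u_t=-K\hat x_{t|t}$, whose regulator gain $K$ does not depend on $W$. If $P$ solves the control Riccati equation and $\Sigma,\bar\Sigma$ are the prediction and filtering error covariances, then
$$J_*(W)=\sigma_z^2\operatorname{Tr}Q+\operatorname{Tr}(C^\top QC\bar\Sigma)+\operatorname{Tr}\big(P(\Sigma-\bar\Sigma)\big).\tag{1}$$
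This quantity is continuous in $(A,B,C,W)$, and the optimal $T$-step cost is $TJ_*(W)+o(T)$.

The stabilizing time-invariant controllers are exactly $u=-Y(y-Gu)$ with $Y$ stable (the Youla parametrization). Their cost splits into measurement and process parts,
$$J(Y,W)=J_z(Y)+J_w(Y,W),$$
with $J_w$ linear in $W$. In particular, $J_*$ is concave.

## 3 Realize, then Commit

Algorithm 1 selects a realization of a single-output system and commits to its LQG controller. Let $a(\lambda)=\det(I-\lambda A)$. The disturbance $y-Gu$ has spectral density $\Phi_W/|a|^2$ on $\mathbb T$, where
$$\Phi_W=\sigma_z^2|a|^2+\big|C\operatorname{adj}(I-\lambda A)W^{1/2}\big|^2 .$$
This function is affine in $W$. It belongs to the cone $\mathcal P_n$ of strictly positive even trigonometric polynomials of degree at most $n$, whose span has dimension $n+1$.

> **Algorithm 1**
>
> **Input:** a realization $(A,B,C)$ of $G$, the parameters $Q,R,\sigma_z$, and a nonempty set $\mathcal W$ of positive definite matrices.
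>
> 1. Form the normalized spectra $\Phi_W/J_*(W)$ for $W\in\mathcal W$. Let $N\le n+1$ be the dimension of their span.
> 2. Choose $W_1,\dots,W_N\in\mathcal W$ whose normalized spectra span a parallelepiped of at least half the supremal volume.
> 3. Let $W_0$ be the average of the $W_i$ with weights proportional to $1/J_*(W_i)$.
> 4. Commit to $\pi_{W_0}$.

Step 2 selects an approximate barycentric spanner [3]. We make no claim about its running time.

**Theorem 3.1 (Price Upper Bound).** *Let $m=1$ and suppose Assumption 2.1 holds. The controller of Algorithm 1 satisfies*
$$J(\pi_{W_0},W)\le M_0\,n^6(4\kappa)^n\,J_*(W)\qquad\text{for all }W\in\mathcal W .$$
*If $\mathcal W$ is a ray or has two elements, the factor improves to $M_0\,n^2\kappa^{2n}$.*

The proof is in Appendix D, and Sections 3.1–3.3 give its components.

The choice of realization matters even for $n=1$. Take $(A,B,C)=(\alpha,1,1)$ and $Q=R=\sigma_z=1$. As $W_0\to0$, the Kalman gain vanishes and $J_w(\pi_{W_0},W)\to W/(1-\alpha^2)$. The feedback $u=-\alpha y$ has $J_w\le2W$. Taking $W$ large, $W_0$ small and $\alpha$ near one therefore makes the ratio arbitrarily large. Optimism over all realizations drives $W_0$ to zero, and the balanced Ho-Kalman realization gives $W_0=\sigma_w^2$. Neither rule has a uniform guarantee.

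### 3.1 The Cost as a Distance

Every $\Phi\in\mathcal P_n$ equals $|f|^2$ on $\mathbb T$ for a real polynomial $f$ of degree at most $n$ with no zeros in $\overline{\mathbb D}$. We call $f$ its spectral factor. For $m=1$, define
$$\mathcal J(Y,\Phi)=\int\big(Q|1-GY|^2+Y^*RY\big)\frac{\Phi}{|a|^2}\,d\mu,\qquad \mathcal J_*(\Phi)=\inf_{Y\text{ stable}}\mathcal J(Y,\Phi).\tag{2}$$
Then $J(Y,W)=\mathcal J(Y,\Phi_W)$ and $J_*(W)=\mathcal J_*(\Phi_W)$.

**Lemma 3.1.** *There are continuous functions $v:\mathbb T\to[0,\infty)$ and $\phi:\mathbb T\to\mathbb C^p$ such that every $\Phi\in\mathcal P_n$, with spectral factor $f$, satisfies*
$$\mathcal J_*(\Phi)=\int v\,\Phi\,d\mu+\operatorname{dist}(f\phi,H^2)^2 .$$

This is the classical Wiener–Hopf reduction, recalled in Appendix A. All features of the plant and the cost are absorbed into $v$ and $\phi$. The estimates below hold for every $v$ and $\phi$.

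### 3.2 Comparing Spectral Factors

Put $\gamma_N=2\kappa^n$ for $N\le2$ and $\gamma_N=4^n$ for $N\ge3$.

**Lemma 3.2.** *Let $f,f_1,\dots,f_N$ be complex polynomials of degree at most $n$ with no zeros in $\overline{\mathbb D}$. If $|f|^2=\sum_i|f_i|^2$ on $\mathbb T$, then $|f|^2\le\gamma_N\sum_i|f_i|^2$ on $\mathbb D$.*

The proof is in Appendix B. The hypotheses are invariant under automorphisms of the disk, so the constant does not deteriorate near the circle. This is why no stability margin appears in Theorem 3.1.

### 3.3 Gluing Controllers

Rejecting several noise sources together costs at least as much as rejecting each separately. The next lemma reverses this inequality.

**Lemma 3.3.** *For all $\Phi_1,\dots,\Phi_N\in\mathcal P_n$,*
$$\mathcal J_*\Big(\sum_i\Phi_i\Big)\le M_1\,n^2N^3\kappa^n\gamma_N\sum_i\mathcal J_*(\Phi_i).$$

The proof is in Appendix C. At each frequency we average the $N$ controllers with weights proportional to the $\Phi_i$. The average has low cost but is not causal. Stokes' theorem expresses its distance from causality as an integral over the disk, which Lemma 3.2 controls.

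## 4 Lower Bound Analysis

### 4.1 Price of the Commit Phase

A controller that is good along a whole ray must handle both very weak and very strong process noise.

**Lemma 4.1.** *Let $(A,B,C)$ be a stable system with $n$ states and $m$ outputs, not necessarily controllable or observable. For every $W\succeq0$ and every stable $Y$,*
$$\Pi^{\rm ray}_{n,m}\ge\frac{J_*(W)}{\sigma_z^2\operatorname{Tr}Q+J_w(Y,W)} .$$

We apply this to a system in which either noise alone can be handled at constant cost, while the two together cannot.

**Theorem 4.1 (Price Lower Bound).** *For $n\ge2$,*
$$\Pi_{n,1}\ge\Pi^{\rm ray}_{n,1}\ge\frac{\kappa^{2n-2}}{4000\,n^3}.$$
*Together with Theorem 3.1, this gives $\lim_{n\to\infty}(\Pi^{\rm ray}_{n,1})^{1/n}=e^{8\,\mathrm{Cat}/\pi}$.*

The example has one input and is minimum phase apart from a unit delay. The remaining dimensions can be settled exactly.

**Theorem 4.2.** *For every $m$, $\Pi_{1,m}=4/3$. For $n,m\ge2$, $\Pi^{\rm ray}_{n,m}=\Pi_{n,m}=\infty$.*

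These three results are proved in Appendix E.

### 4.2 Regret of Explore-then-Commit

Fix $H$ and $\sigma_u>0$. Given the horizon $T$, a *Markov-parameter algorithm* plays independent $\mathcal N(0,\sigma_u^2I)$ inputs for a deterministic number $T_{exp}\le T$ of steps. It computes the least squares estimate $\hat G\in\mathbb R^{m\times Hp}$ by regressing each output on the last $H$ inputs. It then runs a linear controller whose coefficients are measurable functions of $\hat G$ and the exploration inputs. The controller's initial state may depend on all exploration data. The regret is $\sum_{t<T}(c_t-J_*(W))$.

**Theorem 4.3.** *Under Assumption 2.1, $\Pi(G)=1$ if and only if $K=0$. If $K\ne0$, there are two realizations of $G$ and constants $r,q>0$ with the following property. For all large $T$, every Markov-parameter algorithm has, on one of the two realizations, regret at least $rT$ with probability at least $q$.*

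The proof is in Appendix F.

ExpCommit is a Markov-parameter algorithm when its model set and confidence radii are common to the two realizations. For $n=m=p=1$ and $A\ne0$, we have $K\ne0$, and both realizations satisfy the standing assumptions of [1]. The $\tilde{\mathcal O}(T^{2/3})$ guarantee there thus needs a further hypothesis, for example that the noise is isotropic in the Ho-Kalman coordinates. Its analysis takes the similarity transformation to be the identity, and that reduction does not preserve the noise model.

## 5 Related Works

Algorithms that also learn the noise model, or keep adapting, fall outside Theorem 4.3 and can attain sublinear regret [4, 5]. Liu [6] classifies minimax regret rates on compact families with unknown covariances. Mania, Tu and Recht [7] bound the loss of certainty equivalence when the model and filter gain are nearly correct. Our setting has no adaptation, and the covariance may be arbitrarily far from the design value.

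Minimax LQG control under uncertain covariances goes back at least to Looze et al. [8] and has been developed for Wasserstein balls [9]. Those works minimize the worst absolute cost over a bounded set. Fiechtner and Blanchet [10] study additive regret against the causal controller that knows the noise law, with full observations. Eldar and Merhav [11] use a worst-case ratio for linear estimation with uncertain covariance.

Against a clairvoyant benchmark, Goel and Hassibi [12] show that only the zero controller can be competitive under measurement feedback, with a ratio that grows with the plant gain. We know of no earlier bound on the ratio to the LQG optimum that holds for all covariances and depends only on the order. Integrator chains are known to cause exponential difficulty in learning to control [13].

Correcting a smooth partition of unity by a $\bar\partial$ estimate is the approach of Hörmander and Wolff to Carleson's corona theorem [14]. Combining Lemma 3.2 with the corona bound $O(\delta^{-2}\log(1/\delta))$ [15] would give Lemma 3.3 with base $16$. We obtain $4\kappa$ by estimating the controllers in pairs, which is possible because spectral factors have no zeros in the disk. The bound $4^n$ in Lemma 3.2 is the standard Mahler measure estimate. The constant $\sqrt\kappa$ appears in Boyd's inequality for factors of a polynomial [16].

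## 6 Conclusion and Future Work

Markov parameters do not determine the LQG controller. With one output, they determine a controller that is optimal up to a factor depending only on the order. With two outputs, no such factor exists.

Two questions remain open. For arbitrary similarity transformations, we have located the exponential base only between $\kappa^2\approx10.30$ and $4\kappa\approx12.84$, and we conjecture that $\kappa^2$ is correct. We also do not know whether a realization with such a guarantee can be computed in polynomial time.

# Appendix

Appendices A–C prove the lemmas of Section 3, and Appendix D combines them. Appendices E and F prove the results of Section 4. Appendix G states the classical tools used.

## A The Cost as a Distance, Proof of Lemma 3.1

By Theorem G.1, $R+QG^*G=\Delta^*\Delta$ on $\mathbb T$, with $\Delta$ and $\Delta^{-1}$ stable. Completing the square gives
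$$\frac{Q|1-GY|^2+Y^*RY}{|a|^2}=v+|\phi-\psi|^2,\qquad \phi=\frac{Q(\Delta^*)^{-1}G^*}{a},\quad\psi=\frac{\Delta Y}{a}.$$
Here $v$ is the pointwise minimum of the left side over $Y\in\mathbb C^p$, so $v\ge0$. Hence
$$\mathcal J(Y,\Phi)=\int v\,\Phi\,d\mu+\|f\phi-f\psi\|^2 .$$
As $Y$ ranges over stable functions, so does $f\psi$. The function $f\phi$ has real Fourier coefficients, so its projection onto $H^2$ is a limit of real polynomials. Taking the infimum proves the lemma. ∎

## B Bounds on Spectral Factors, Proof of Lemma 3.2

For $\alpha\in\mathbb D$, replace each polynomial $g$ among $f,f_1,\dots,f_N$ by
$$(1+\bar\alpha\lambda)^n\,g\Big(\frac{\lambda+\alpha}{1+\bar\alpha\lambda}\Big).$$
This preserves the hypotheses, and the new value at $0$ is $g(\alpha)$. It therefore suffices to prove the bound at $0$. Write
$$f_i(\lambda)=f_i(0)\prod_{j=1}^n(1-\alpha_{ij}\lambda),\qquad|\alpha_{ij}|<1 .$$
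Then $|f_i|\le2^n|f_i(0)|$ on $\mathbb T$, so $|f(0)|^2\le\|f\|^2\le4^n\sum_i|f_i(0)|^2$. The case $N=1$ is immediate, since $f/f_1$ is then a unimodular constant.

For $N=2$, put $\ell_\alpha(\lambda)=\log|1-\alpha\lambda|$, which has mean zero on $\mathbb T$ when $|\alpha|\le1$. We claim that
$$\int|\ell_\alpha-\ell_{\alpha'}|\,d\mu\le\log\kappa\qquad(|\alpha|,|\alpha'|\le1).\tag{3}$$
As a function of $\alpha$, $\ell_\alpha(\lambda)$ is the Poisson integral of its boundary values. By the triangle inequality, we may thus assume $|\alpha|=|\alpha'|=1$.

After a rotation, the two functions are $\log|2\cos\frac{\vartheta\pm\tau}2|$, where $\lambda=e^{i\vartheta}$ and $0\le\tau\le\pi/2$. The larger is the one whose peak is nearer to $\vartheta$. Let $\Lambda(t)=\int_0^t\log(2\cos\frac x2)\,dx$. This function is concave on $[0,\pi]$, and $\Lambda(\pi/2)=\mathrm{Cat}$. Therefore
$$\int|\ell_\alpha-\ell_{\alpha'}|\,d\mu=2\int\max(\ell_\alpha,\ell_{\alpha'})\,d\mu=\frac2\pi\big(\Lambda(\tau)+\Lambda(\pi-\tau)\big)\le\frac{4\,\mathrm{Cat}}\pi,$$
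which proves (3).

Now let $U_i=\sum_j\ell_{\alpha_{ij}}$ and $b=\max_i|f_i(0)|^2$. The $U_i$ have mean zero, so (3) gives
$$2\int\max(U_1,U_2)\,d\mu=\int|U_1-U_2|\,d\mu\le n\log\kappa .$$
Since $\log|f|$ is harmonic,
$$\log|f(0)|^2=\int\log\big(|f_1|^2+|f_2|^2\big)\,d\mu\le\log(2b)+n\log\kappa .\qquad∎$$

## C Gluing Controllers, Proof of Lemma 3.3

Let $f_i$, $f_{ij}$ and $f$ be the spectral factors of $\Phi_i$, $\Phi_i+\Phi_j$ and $\sum_i\Phi_i$. The first term in Lemma 3.1 is nonnegative and additive, so we need only bound the second. Take arbitrary $\mathbb C^p$-valued polynomials $\psi_i$, and put
$$e_i=\|f_i(\phi-\psi_i)\|,\qquad E^2=\sum_ie_i^2 .$$
Since $f_i$ has no zeros in $\overline{\mathbb D}$, the infimum of $e_i$ over $\psi_i$ is $\operatorname{dist}(f_i\phi,H^2)$.

**Step 1: a noncausal average.** On $\overline{\mathbb D}$, define the smooth functions
$$F=\sum_i|f_i|^2,\qquad\chi_i=|f_i|^2/F,\qquad\Psi=\sum_i\chi_i\psi_i .$$
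On $\mathbb T$ we have $F=|f|^2$, and convexity gives $|f|^2|\phi-\Psi|^2\le\sum_i|f_i|^2|\phi-\psi_i|^2$. Thus
$$\operatorname{dist}(f\phi,H^2)\le E+\operatorname{dist}(f\Psi,H^2).\tag{4}$$

Let $h$ range over $\mathbb C^p$-valued polynomials with $\|h\|\le1$, and let $d\mathcal A$ be area measure. By duality and Stokes' theorem,
$$\operatorname{dist}(f\Psi,H^2)=\sup_h\Big|\frac1{2\pi i}\oint_{\mathbb T}f\,h^\top\Psi\,d\lambda\Big|=\sup_h\Big|\frac1\pi\int_{\mathbb D}f\,h^\top\bar\partial\Psi\,d\mathcal A\Big|.\tag{5}$$
With $l_i=f_i'/f_i$, we have $\bar\partial|f_i|^2=|f_i|^2\bar l_i$. Hence $\bar\partial\chi_i=\sum_j\chi_i\chi_j(\bar l_i-\bar l_j)$, and
$$\bar\partial\Psi=\sum_{i<j}\chi_i\chi_j(\bar l_i-\bar l_j)(\psi_i-\psi_j).\tag{6}$$

**Step 2: pairwise differences.** The function $r_{ij}=f_if_j(\psi_i-\psi_j)/f_{ij}$ is analytic on $\overline{\mathbb D}$. On $\mathbb T$ we have $|f_i|,|f_j|\le|f_{ij}|$, so
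$$|r_{ij}|\le|f_i||\phi-\psi_i|+|f_j||\phi-\psi_j| .$$
Hence $\|r_{ij}\|\le e_i+e_j$. In $\mathbb D$, Lemma 3.2 gives $|f|^2\le\gamma_NF$ and $|f_{ij}|^2\le\gamma_2F$. Therefore
$$|f|\,\chi_i\chi_j|\psi_i-\psi_j|=\frac{|f|}{\sqrt F}\cdot\frac{|f_{ij}|}{\sqrt F}\cdot\frac{|f_if_j|}{F}\,|r_{ij}|\le\sqrt{\gamma_N\gamma_2}\,|r_{ij}| .\tag{7}$$

**Step 3: integration.** We have $|l_i-l_j|\le\sum_\zeta|\lambda-\zeta|^{-1}$, where the sum runs over the at most $2n$ zeros of $f_if_j$, with multiplicity. For any $\zeta$, the measure $d\mathcal A/|\lambda-\zeta|$ gives mass at most $2\pi r$ to a disk of radius $r$, because the mass is largest when the disk is centered at $\zeta$. Theorem G.2 and Cauchy–Schwarz give
$$\frac1\pi\int_{\mathbb D}|h|\,|r_{ij}|\,|l_i-l_j|\,d\mathcal A\le M_2\,n\,(e_i+e_j).$$
Since $\sum_{i<j}(e_i+e_j)\le N^{3/2}E$, equations (4)–(7) yield
$$\operatorname{dist}(f\phi,H^2)\le\big(1+M_2\,nN^{3/2}\sqrt{\gamma_N\gamma_2}\big)E .$$
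Squaring and taking the infimum over the $\psi_i$ completes the proof. ∎

## D Price Upper Bound, Proof of Theorem 3.1

We first check that Step 2 of the algorithm is well defined. Let $f$ be the spectral factor of $\Phi_W$. For stable $Y$, the function $(1-GY)f/a$ is analytic on $\overline{\mathbb D}$ and equals $f(0)$ at the origin. By (2),
$$J_*(W)\ge Q|f(0)|^2\ge Q\,4^{-n}\max_{\mathbb T}\Phi_W .$$
The normalized spectra are thus bounded, and the supremal volume is finite and positive.

Put $\Phi_i=\Phi_{W_i}/J_*(W_i)$ for $1\le i\le N$, so that $\mathcal J_*(\Phi_i)=1$, and let $\Phi=\sum_i\Phi_i$. By Cramer's rule, every normalized spectrum is a linear combination of the $\Phi_i$ with coefficients in $[-2,2]$. Since the $\Phi_i$ are positive,
$$\Phi_W/J_*(W)\le2\Phi\quad\text{on }\mathbb T,\qquad W\in\mathcal W .$$

The map $W\mapsto\Phi_W$ is affine, so $\Phi$ is a positive multiple of $\Phi_{W_0}$. The Youla parameter $Y_0$ of $\pi_{W_0}$ therefore minimizes $\mathcal J(\cdot,\Phi)$. Lemma 3.3 gives
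$$\frac{J(\pi_{W_0},W)}{J_*(W)}\le2\mathcal J(Y_0,\Phi)=2\mathcal J_*(\Phi)\le2M_1\,n^2N^4\kappa^n\gamma_N .$$
In general, $N\le n+1$ and $\gamma_N\le2\cdot4^n$. For a ray or a pair, $N\le2$ and $\gamma_N=2\kappa^n$. ∎

## E Price Lower Bounds

### E.1 Proof of Lemma 4.1

The right side is continuous in $(A,B,C,W)$, and controllable and observable systems are dense. We may therefore assume that Assumption 2.1 holds and $W\succ0$.

Suppose $\pi$ has ratio at most $\varrho$ on the ray through $W$. For $0<t_1<1<t_2$, choose $\theta$ with $(1-\theta)t_1+\theta t_2=1$. Since $V_T(\pi,\cdot)$ is affine,
$$J_*(W)\le(1-\theta)J(\pi,t_1W)+\theta J(\pi,t_2W)\le\varrho\big[(1-\theta)J(0,t_1W)+\theta J(Y,t_2W)\big].$$
Let $t_1\to0$ and $t_2\to\infty$. Then $\theta\to0$ and $\theta t_2\to1$, so the bracket tends to $\sigma_z^2\operatorname{Tr}Q+J_w(Y,W)$. ∎

### E.2 Proof of Theorem 4.1

**The system.** Let $k=n-1$ and $\epsilon=1/(4k)$, so that $(1+\epsilon)^k\le4/3$. The substitution $s=k\frac{1-\lambda}{1+\lambda}$ maps $\mathbb D$ onto the right half-plane. On $s=i\omega$,
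$$d\mu=\frac{k\,d\omega}{\pi(k^2+\omega^2)}\ge\frac{d\omega}{\pi k(1+\omega^2)} .\tag{8}$$
Define
$$g_1=(s+\epsilon)^k,\qquad g_2=(1+\epsilon s)^k,\qquad G=\lambda\,g_2/g_1 .$$
This $G$ is stable, vanishes at $\lambda=0$, and has degree $n$. Take a minimal realization, $Q=R=\sigma_z=1$ and $W=BB^\top$. The disturbance then has spectral density $1+|G|^2$.

Let $\beta(s)$ be the monic Butterworth polynomial of degree $k$. Its coefficients are real, its zeros lie on $|s|=1$ in the open left half-plane, and
$$|\beta(i\omega)|^2=1+\omega^{2k},\qquad s^k\beta(1/s)=\beta(s).$$
On the imaginary axis,
$$|g_1|\ge|\omega|^k,\qquad|g_2|\ge1,\qquad|g_1|,|g_2|\le\tfrac43|\beta| .\tag{9}$$
The Poisson formula gives
$$\log\beta(1)=\frac1\pi\int_{\mathbb R}\frac{\log|\beta(i\omega)|}{1+\omega^2}\,d\omega\ge\frac{2k}\pi\int_1^\infty\frac{\log\omega}{1+\omega^2}\,d\omega=\frac k2\log\kappa .\tag{10}$$

**Process noise alone is cheap.** Let $\theta=\beta(k)/g_1(k)$. Then $0<\theta\le(1+1/k)^k\le e$. The function $1-\theta g_1/\beta$ vanishes at $s=k$, which is $\lambda=0$. Hence $Y_1=(1-\theta g_1/\beta)/G$ is stable. By (9),
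$$J_w(Y_1,W)=\int\Big(\Big|\frac{\theta g_2}\beta\Big|^2+\Big|1-\frac{\theta g_1}\beta\Big|^2\Big)d\mu\le\Big(\frac{4e}3\Big)^2+\Big(1+\frac{4e}3\Big)^2<35 .\tag{11}$$

**Both noises together are expensive.** For any stable $Y$, put
$$\xi=(1-GY)\beta/g_1,\qquad\eta=\lambda Y\beta/g_1 .$$
These functions are bounded and analytic on the closed right half-plane. By (9), $|g_1|^2+|g_2|^2\ge|\beta|^2$ on the imaginary axis, so
$$J(Y,W)\ge\|\xi\|^2+\|\eta\|^2 .\tag{12}$$
Also $g_1\xi+g_2\eta=\beta$, which gives
$$\frac{\beta^2}{g_1g_2}=\frac\beta{g_2}\,\xi+\frac\beta{g_1}\,\eta .\tag{13}$$
Let $\mathcal I$ be the integral of (13) along the semicircle $s=e^{i\vartheta}$, $|\vartheta|\le\pi/2$, against
$$\frac{ds}{i(1+s)^2}=\frac{d\vartheta}{2+2\cos\vartheta} .$$

On this semicircle, $\beta^2=s^k|\beta|^2$ and $g_1g_2=s^k|1+\epsilon s|^{2k}$. The left side of (13) is therefore real and at least $\frac9{16}|\beta|^2$. Moreover, $|\beta(s)|\ge|\beta(-\bar s)|$ for $\operatorname{Re}s\ge0$, so the semicircle carries at least half the integral of $|\beta|^2$ over the full circle. Parseval's identity and Cauchy–Schwarz on the $n$ coefficients of $\beta$ give
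$$\mathcal I\ge\frac9{64}\int_{-\pi/2}^{\pi/2}|\beta(e^{i\vartheta})|^2d\vartheta\ge\frac{9\pi}{64\,n}\,\beta(1)^2 .$$

For an upper bound, apply Cauchy's theorem to the two terms on the right of (13). Move the first integral to the segment $|\omega|\le1$ of the imaginary axis, where $|\beta/g_2|\le\sqrt2$. Move the second to the rays $|\omega|\ge1$, where $|\beta/g_1|\le\sqrt2$. The second move is allowed because the integrand is $O(|s|^{-2})$. By Cauchy–Schwarz, (8) and (12),
$$\mathcal I\le\sqrt2\int_{\mathbb R}\frac{(|\xi|^2+|\eta|^2)^{1/2}}{1+\omega^2}\,d\omega\le\pi\sqrt{2k\,J(Y,W)} .$$

Comparing the two bounds and using (10), we get
$$J_*(W)\ge\frac{81\,\beta(1)^4}{8192\,n^3}\ge\frac{\kappa^{2k}}{102\,n^3}.$$
Lemma 4.1 and (11) now give $\Pi^{\rm ray}_{n,1}\ge J_*(W)/36$, which proves the theorem. ∎

### E.3 Proof of Theorem 4.2

**The case $n,m\ge2$.** Let $A=b\,e_1e_2^\top$, $B=b\,e_1$ and $W=e_2e_2^\top$. Let $C$ copy the first two states to the first two outputs and be zero otherwise. Take $Q=I$ and $R=\sigma_z=1$. Then
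$$x^{(1)}_{t+1}=b\,(x^{(2)}_t+u_t),\qquad x^{(2)}_{t+1}=w_t^{(2)} .$$
For $t\ge1$, the conditional variance of $x_t^{(2)}$ given $y_0,\dots,y_t$ is $1/2$. Hence $J_*(W)\ge b^2/2$. The controller $u_t=-y_t^{(2)}$ has $J_w=2$. Lemma 4.1 gives $\Pi^{\rm ray}_{n,m}\ge b^2/(2m+4)$ for every $b$.

**The case $n=1$.** After a rotation, all outputs but the first are pure noise. Ignoring them adds the same nonnegative constant to the controller's cost and to $J_*$. The constant is zero when $Q$ weights only the first output. If the first output has weight zero, the zero controller is optimal. So it suffices to treat $m=1$, normalized to $C=Q=\sigma_z=1$.

Write $A=\alpha$, $W=t$ and $L=\bar\Sigma=\Sigma/(1+\Sigma)$. Then $\Sigma=\alpha^2L+t$ and $1\le P\le(1-\alpha^2)^{-1}$. Equation (1) has the two forms
$$J_*(t)=1+Pt+L\big(1-P(1-\alpha^2)\big)=1+\Sigma+(P-1)(\Sigma-L).$$
We have $\Sigma-L\le t$, and so
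$$1+t\ge1+\Sigma-L=(1+\Sigma)\big(1-L(1-L)\big)\ge\tfrac34(1+\Sigma).$$
It follows that $1+Pt\le J_*(t)\le\frac43(1+Pt)$.

The lower inequality, convexity in $Y$, and the minimax theorem give
$$\Pi(G)\le\inf_Y\max\Big\{J_z(Y),\frac{J_w(Y,1)}P\Big\}=\max_{0\le\theta\le1}\inf_Y\Big[(1-\theta)J_z(Y)+\theta\,\frac{J_w(Y,1)}P\Big].$$
For $\theta<1$, the inner infimum is $J_*(t)/(1+Pt)\le4/3$, with $t=\theta/((1-\theta)P)$. For $\theta=1$ it is at most $1$, because $u=-Ky$ has $J_w=Pt$. Hence $\Pi(G)\le4/3$.

The same feedback in Lemma 4.1 gives the lower bound $J_*(t)/(1+Pt)$. Take $B=1$ and $t=1/2$, and let $R\to0$ and $\alpha\to1$. Then $P\to1$ and $\Sigma\to1$, so this bound tends to $4/3$. ∎

## F Regret Lower Bound, Proof of Theorem 4.3

If $K=0$, the zero controller is optimal for every $W$. Assume $K\ne0$.

**Step 1: $J_*$ is not affine.** Suppose it is affine on the positive definite cone. Fix $W\succ0$, and let $Y$ be the Youla parameter of $\pi_W$. The affine function $J(Y,\cdot)-J_*$ is nonnegative and vanishes at an interior point, so it vanishes identically. Letting its argument tend to zero gives $J_z(Y)=\sigma_z^2\operatorname{Tr}Q$. Since $G(0)=0$, we also have
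$$J_z(Y)\ge\sigma_z^2\Big(\operatorname{Tr}Q+\int\operatorname{Tr}(Y^*RY)\,d\mu\Big).$$
Thus $Y=0$, which means $K\hat x_{t|t}=0$. In stationarity,
$$0=\mathbb E[K\hat x_{t|t}y_t^\top]=K\,\mathbb E[x_ty_t^\top]=K\Gamma_WC^\top,\qquad\Gamma_W=\sum_{j\ge0}A^jW(A^\top)^j .$$
The map $W\mapsto\Gamma_W$ is a linear bijection of the symmetric matrices, and $W\succ0$ was arbitrary. So $KXC^\top=0$ for every symmetric $X$. Since $C\ne0$, this forces $K=0$, a contradiction.

As $J_*$ is continuous and concave, there are $W_1,W_2\succ0$, with midpoint $\bar W$, such that
$$\delta:=J_*(\bar W)-\tfrac12\big(J_*(W_1)+J_*(W_2)\big)>0 .$$
Because $V_\tau(\pi,\cdot)$ is affine, uniformly over linear $\pi$ and $\tau\le T$ we have
$$\frac12\sum_{i=1}^2\big[V_\tau(\pi,W_i)-\tau J_*(W_i)\big]=V_\tau(\pi,\bar W)-\tau J_*(\bar W)+\delta\tau\ge\delta\tau-o(T).\tag{14}$$
In particular, $\Pi(G)>1$.

**Step 2: the laws of $\hat G$ overlap.** Choose $W_-\succ0$ and $\theta\ge1$ with $W_-\preceq W_i\preceq\theta W_-$ for $i=1,2$. Given the exploration inputs, $\hat G$ is a linear function of the outputs. It is therefore Gaussian, with a mean that does not depend on $W$. Its covariances under the three models satisfy $\Xi_-\preceq\Xi_i\preceq\theta\,\Xi_-$.

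On the common support, the density under $W_i$ is thus at least $q_0=\theta^{-mpH/2}$ times the density under $W_-$. If $\nu$ is the law of the committed controller under $W_-$, its law under each $W_i$ dominates $q_0\nu$.

**Step 3: the commit phase.** Let $\tau=T-T_{exp}$. By (14), for some $i$ the event
$$V_\tau(\pi,W_i)\ge\tau\big(J_*(W_i)+\delta\big)-o(T)$$
has $\nu$-probability at least $1/2$. Its probability under $W_i$ is at least $q_0/2$.

Condition on the exploration history and on $x_{T_{exp}}$. The remaining trajectory is a deterministic term plus the centered trajectory from zero initial conditions. Its cost is a Gaussian polynomial of degree at most two, with mean at least $V_\tau(\pi,W_i)$. By Lemma G.3, the commit regret is at least $\delta\tau-o(T)$ with probability at least $q_0/648$.

**Step 4: the explore phase.** The exploration inputs are centered and independent of the noises. The mean exploration cost is therefore at least
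$$V_{T_{exp}}(0,W_i)+T_{exp}\,\sigma_u^2\operatorname{Tr}R\ge T_{exp}\big(J_*(W_i)+\sigma_u^2\operatorname{Tr}R\big)-o(T).$$
This cost is a quadratic form in a Gaussian vector whose covariance has bounded operator norm, by stability. Its variance is thus $O(T)$, and it lies within $T^{2/3}$ of its mean with probability $1-o(1)$.

Adding the two phases, the regret is at least $\min\{\delta,\sigma_u^2\operatorname{Tr}R\}\,T-o(T)$ with probability at least $q_0/648-o(1)$. ∎

## G Technical Lemmas and Theorems

**Theorem G.1 (Spectral factorization [2]).** *A real rational matrix function that is finite and positive definite on $\mathbb T$ equals $\Delta^*\Delta$ there, with $\Delta$ and $\Delta^{-1}$ stable. For a function in $\mathcal P_n$, the factor is a real polynomial of degree at most $n$ (Fejér–Riesz).*

**Theorem G.2 (Carleson embedding [14]).** *Let $\nu$ be a positive measure on $\mathbb D$ that gives mass at most $br$ to every disk of radius $r$ centered on $\mathbb T$. Then $\int_{\mathbb D}|h|^2d\nu\le M_3\,b\,\|h\|^2$ for all $h\in H^2$.*

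Summing over coordinates gives the vector case with the same constant.

**Lemma G.3.** *A polynomial of degree at most two in a Gaussian vector is at least its mean with probability at least $1/324$.*

*Proof.* Let $X$ be the centered polynomial. The claim is trivial if $X=0$, so normalize to $\mathbb EX^2=1$. Gaussian hypercontractivity [17] gives $\mathbb EX^4\le81$. Hölder's inequality then gives $\mathbb E|X|\ge1/9$. Hence $1/18\le\mathbb EX_+\le\Pr(X>0)^{1/2}$. ∎
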